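# Coresets for Robust Matroid and Knapsack Center: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Robust Matroid Center (RMC) and Robust Knapsack Center (RKC) problems, centers are chosen from a metric dataset $V$, under a matroid or a knapsack constraint, so as to cover all but $z$ points with the smallest possible radius. Pietracaprina, Pucci and Soldà proved that, in bounded doubling dimension, both problems have $(3+\epsilon)$-approximation algorithms that run in time linear in $|V|$ and need little memory in MapReduce and Streaming. We give a short proof of their theorem, with the same ratio, the same numbers of rounds and passes, and memory bounds that are no larger. The original proof extends an ellipsoid-based approximation algorithm to points with multiplicities. We replace that algorithm by repeated greedy clustering, which the perceptron argument analyzes in a few lines. A single coreset construction then serves both problems in all three models.

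## 1 Introduction

The $k$-center problem asks for $k$ points of a metric dataset $V$ such that every point of $V$ is close to one of them. Two modifications are common in applications. First, the centers may have to form an independent set of a matroid, which models quotas, or have total weight at most one, which models a budget. Second, up to $z$ points may be left uncovered as outliers. Together these give the RMC and RKC problems.

When $V$ is very large, a natural approach is to compress it into a small *coreset* and solve the problem there. This requires a way to build the coreset and a way to extract a solution from it. We give elementary methods for both.

### 1.1 Previous work

Chen, Li, Liang and Wang [11] introduced the two problems. Harris, Pensyl, Srinivasan and Trinh [14] obtained ratio 3 for RMC, and Chakrabarty and Negahbani [9] obtained it for both problems. These algorithms rest on linear programming and the ellipsoid method. Anegg, Vargas Koch and Zenklusen [3] gave a simple combinatorial algorithm for RMC, with ratio 5. Kale [15] gave polynomial-time one-pass algorithms with ratio $51+\epsilon$ in general metrics.

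The theorem considered here is due to Pietracaprina, Pucci and Soldà [21]. Its RMC part was developed further, with experiments, in [7]. The proof in [21] first modifies the round-or-cut proof of [9] to handle multiplicities. It then builds and analyzes a separate coreset for each problem. For Streaming, it reimplements both constructions on top of the scaling algorithm of McCutchen and Khuller [16], which maintains several radius estimates in parallel. Related coresets for the problem with only a cardinality constraint appear in [4, 6].

### 1.2 Our contribution

Let $n=|V|$ and let $D$ be the doubling dimension of $V$. Let $k$ be the rank of the matroid for RMC, and the minimum cardinality of an optimal solution for RKC. We reprove the following result.

**Main Theorem** ([21]). *Let $\epsilon\in(0,1)$ and $c=28(3+\epsilon)$. RMC and RKC have deterministic $(3+\epsilon)$-approximation algorithms that take time $O(n\,\mathrm{poly}(k,z))$ for fixed $\epsilon$ and $D$. The algorithms are not given $D$, and the RKC algorithm is not given $k$. They have the following implementations, with aggregate memory $O(n)$ in MapReduce.*

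| | Rounds or passes | MapReduce local memory | Streaming memory |
|---|---|---|---|
| RMC | 2 rounds, 1 pass | $O(\sqrt{nk(k+z)}\,(56/\epsilon)^D)$ | $O(k(k+z)(56/\epsilon)^D)$ |
| RKC | $O(\log(k+z)+D\log(1/\epsilon))$ | $O(\sqrt{n(k+z)}\,(c/\epsilon)^{D/2})$ | $O((k+z)(c/\epsilon)^D)$ |

*For RKC and any $\eta\in(0,1)$, $O(1/\eta)$ rounds or passes suffice if the memory grows by a factor $O(n^{\eta/2})$ or $O(n^\eta)$, respectively.*

The Streaming bounds in [21] have a further parameter $\delta\in(0,1)$, a factor $(1/\delta)\log(1/\delta)$, and bases $28(2+\delta)/\epsilon$ and $14(2+\delta)(3+\epsilon)/\epsilon$. The bounds above imply them.

Our proof has two components, each shared by the two problems.

- **Extracting a solution (Lemma 4 and Theorem 5).** We cluster greedily by priority, update the priorities, and repeat. One of the resulting clusterings must be good. This replaces the linear program, the ellipsoid method, their extension to multiplicities, and the two analyses that transfer solutions from a coreset to $V$.
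- **Building the coreset (Theorem 6).** One routine reads each point once and maintains one threshold. It runs unchanged in all three models, and replaces the two offline constructions and their Streaming versions.

We invoke no result on robust clustering. The only nontrivial imported tool is the classical algorithm for independent transversals. This is a form of matroid intersection, which [9] also needs.

Several ingredients come from earlier work.

- Keeping a basis or a lightest point of each cluster, and the exchange argument that justifies it, are from Kale [15]; see also [5].
- The comparison with $(k+z)$-center, the search with a stopping test for RKC, and the MapReduce scheme follow [21].
- Greedy clustering by priority appears in [8, 9, 14], with fractional coverage values as priorities. Inequality (1) below is the one that [9] uses to separate. We feed it into Novikoff's perceptron analysis [18].
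- Independent transversals were used for RMC in [3].
- Our construction is a variant of the doubling algorithm [10]. Its slowly growing threshold is in the spirit of [13, 16].

To our knowledge, Lemma 4 and its use in place of linear programming are new.

Section 2 collects the basic facts. Sections 3 and 4 treat RMC and RKC, Section 5 gives the MapReduce and Streaming implementations, and Section 6 concludes. The Main Theorem consists of Corollaries 7 and 9 and Theorems 10 and 11.

## 2 Preliminaries

As in [21], distance and independence queries take constant time, and the rank of the matroid is known. A point or a number occupies one memory word. We assume $n\ge2$ and $k\ge1$, and logarithms inside $O(\cdot)$ are read as at least 1. For a numerical function $f$ and a set $X$, we write $f(X)=\sum_{x\in X}f(x)$.

### 2.1 Matroids

A *basis* of a set $X$ is a maximal independent subset of $X$. We use three standard properties of the span [19]:

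- A basis of $X$ spans $X$.
- If $K\subseteq\mathrm{span}(A)$, then $\mathrm{span}(K)\subseteq\mathrm{span}(A)$.
- For independent $A$, we have $x\notin\mathrm{span}(A)$ exactly when $x\notin A$ and $A\cup\{x\}$ is independent.

We also use the following classical fact [1, 20]; see [17, Chapter 2].

**Independent transversals.** Let $N(v)$, for $v\in Q$, be subsets of a set $T$ of matroid elements. Consider the sets $A\subseteq Q$ that have distinct representatives $f_v\in N(v)$, $v\in A$, forming an independent set. These are the independent sets of a matroid on $Q$. Hence, for nonnegative masses on $Q$, the greedy algorithm finds such a set of maximum mass, with its representatives, in polynomial time. Each greedy step is one augmenting-path search on the vertex set $Q\cup T$. Generating the arcs on demand keeps the space at $O(|Q|+|T|)$.

### 2.2 Definitions of the problems

An instance consists of a finite metric space $(V,d)$, an integer $0\le z<n$, and a constraint. In RMC, a set $S\subseteq V$ is *feasible* if it is independent in a given matroid on $V$. In RKC, it is feasible if $w(S)\le1$, for given weights $w:V\to[0,1]$. The *cost* $r(S)$ is the least $r$ such that at most $z$ points of $V$ are farther than $r$ from $S$. We write $r^*$ for the minimum cost of a feasible set.

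Two definitions let us handle the problems together.

- A *kernel* of a set $X$ is a basis of $X$ for RMC, and a single lightest point of $X$ for RKC.
- A tuple of points is *feasible* for RMC if its entries are distinct and form an independent set. It is feasible for RKC if its weights, counted with repetition, sum to at most 1.

In both cases, the entries of a feasible tuple form a feasible set. The next lemma contains all that we need about the two constraints.

**Lemma 1.** *For both problems, the following hold.*

*(a) If $K$ and $K'$ are kernels of $X$ and $X'$, then a kernel of $K\cup K'$ is a kernel of $X\cup X'$.*

*(b) If $K$ is a kernel of $X$, then any entry $x\in X$ of a feasible tuple can be replaced by a point of $K$ so that the tuple stays feasible.*

*(c) Suppose that each $v\in Q$ has an integer mass $\lambda(v)\ge0$ and a set $N(v)\subseteq T\subseteq V$. In time $\mathrm{poly}(|Q|,|T|,z)$ and space $O(|Q|+|T|+z)$, one can find a set $A\subseteq Q$ with $\lambda(Q\setminus A)\le z$ and a feasible tuple $(f_v)_{v\in A}$ with $f_v\in N(v)$, or report that none exist.*

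*Proof.* Consider RMC. Part (a) holds because a basis of $K\cup K'$ spans $X\cup X'$. For (b), let $F$ be the set of the other entries. Since $x\in\mathrm{span}(K)$ and $x\notin\mathrm{span}(F)$, some point of $K$ lies outside $\mathrm{span}(F)$, and this point can replace $x$. Part (c) follows from Section 2.1.

For RKC, (a) and (b) are immediate. In (c), let $f_v$ be a lightest point of $N(v)$, with infinite weight if $N(v)$ is empty, and use the usual knapsack recurrence. The least weight $W_i(j)$ needed for $v_1,\dots,v_i$ when mass at most $j\le z$ may be omitted satisfies
$$W_i(j)=\min\{W_{i-1}(j)+w(f_{v_i}),\ W_{i-1}(j-\lambda(v_i))\}.$$
Here $W_0(j)=0$ for $j\ge0$, and entries with $j<0$ are infinite. We test whether $W_{|Q|}(z)\le1$. Two rows of storage suffice if rows are recomputed during the traceback. ∎

### 2.3 Doubling dimension

All balls are subsets of $V$ centered at points of $V$. The *doubling dimension* is the least $D$ such that every ball can be covered by at most $2^D$ balls of half its radius. A set is *$s$-separated* if its points are pairwise more than $s$ apart. Let $\Delta_h$ be the largest value such that some $h+1$ points of $V$ are pairwise at least $\Delta_h$ apart, and put $\Delta_h=0$ for $h\ge n$.

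**Proposition 2.** *Let $t\ge1$ and $s\ge0$.*

*(a) An $s$-separated subset of a ball of radius $ts$ has at most $(4t)^D$ points.*

*(b) We have $\Delta_{k+z}\le2r^*$. If $h\ge(k+z)(4t)^D$, then $\Delta_h\le r^*/t$.*

*Proof.* Halving the radius $\lceil\log_2 2t\rceil$ times covers the ball by at most $(4t)^D$ balls of radius at most $s/2$. Each holds at most one point of the subset, which proves (a).

The centers and outliers of a smallest optimal solution give a cover of $V$ by at most $k+z$ balls of radius $r^*$. Among any $k+z+1$ points, two share a ball, so $\Delta_{k+z}\le 2r^*$. The last claim follows by applying (a) to each ball with $s=r^*/t$. ∎

We also need Gonzalez's farthest-first traversal [12]. Given $P\subseteq V$, select $\min\{h,|P|\}$ points of $P$, each as far as possible from those selected before. Let $R_h(P)$ be the largest distance from a point of $P$ to the selected set, with $R_h(\emptyset)=0$. Thus $P$ is covered by at most $h$ balls of radius $R_h(P)$ centered in $P$.

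If $R_h(P)>0$, the selected points and a farthest remaining point are $h+1$ points pairwise at least $R_h(P)$ apart. Consequently,
$$R_h(P)\le\Delta_h,\qquad\text{and}\qquad R_h(P')\le2R_h(P)\ \text{ for all }P'\subseteq P.\tag{G}$$
The second inequality holds because, among any $h+1$ points of $P'$, two share one of the balls covering $P$.

## 3 Coreset-based strategy for the RMC problem

We first define the coreset and show how to extract a solution from it, and then we construct it. Everything before Corollary 7 holds for RKC as well.

**Definition 3.** A *$\rho$-coreset* of a set represents a partition of that set into *cells*. Along with the number $\rho$, it stores three items for each cell $C$:

- a *pivot* $v\in C$, within distance $\rho$ of every point of $C$;
- the *multiplicity* $m(v)=\min\{|C|,z+1\}$;
- a kernel of $C$.

We write $P$ for the set of pivots, $T$ for the set of all stored points, and $\mu=m(P)\le(z+1)|P|$.

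For $a\ge0$, an *$a$-clustering* is a map $\varphi:P\to P$ whose image is $a$-separated and which satisfies $d(u,\varphi(u))\le a$ for every $u$. The points of the image are called *leaders*.

We plan to serve each pivot through its leader. The difficulty is that a leader may be an outlier of the optimal solution, in which case its whole cluster may be lost. The next lemma controls this loss without knowing the outliers.

**Lemma 4.** *For any $a\ge0$, one can generate a sequence of $J=2z\mu^2+1$ $a$-clusterings, using $O(|P|^2)$ time for each and $O(|P|)$ space, with the following property. For every $Z\subseteq P$ with $m(Z)\le z$, some $\varphi$ in the sequence satisfies $m(\varphi^{-1}(Z))\le z$.*

*Proof.* Keep a vector $y\in\mathbb Z^P$ of priorities, initially zero. To generate a clustering, repeatedly take an unassigned pivot $v$ of highest priority, and set $\varphi(u)=v$ for all unassigned $u$ within distance $a$ of $v$, including $v$ itself. When all pivots are assigned, add to $y$ the vector
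$$g=\sum_{u\in P}m(u)\,(e_u-e_{\varphi(u)}),$$
where the $e_u$ are the unit vectors.

We have $\|g\|\le\sqrt2\,\mu$, and the greedy rule gives
$$\langle y,g\rangle=\sum_{u\in P}m(u)\,\bigl(y(u)-y(\varphi(u))\bigr)\le0.\tag{1}$$
So each update increases $\|y\|^2$ by at most $2\mu^2$.

Suppose that all $J$ clusterings fail for some $Z$. Then each update changes $y(Z)$ by $m(Z)-m(\varphi^{-1}(Z))\le-1$. After $J$ updates, the Cauchy–Schwarz inequality yields
$$J^2\le y(Z)^2\le|Z|\,\|y\|^2\le2z\mu^2J,$$
contradicting the choice of $J$. ∎

**Theorem 5.** *From a $\rho$-coreset of $V$ one can compute, in time $\mathrm{poly}(|T|,z)$ and space $O(|T|+z)$, a feasible set $S$ and a number $U$ such that*
$$r(S)\le U\le3r^*+6\rho.$$

*Proof.* Let $a$ and $b$ range over the distances between points of $T$, including zero. For each pair $(a,b)$ and each $a$-clustering $\varphi$ from Lemma 4, call Lemma 1(c) with
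$$Q=\varphi(P),\qquad\lambda(v)=m(\varphi^{-1}(v)),\qquad N(v)=\{f\in T:d(v,f)\le b\}.$$
Among the successful calls, take one that minimizes $a+b$. Return $S=\{f_v:v\in A\}$ and $U=\rho+a+b$.

*The cost is at most $U$.* The pivots whose leaders lie outside $A$ have total multiplicity at most $z$. None of them has multiplicity $z+1$, so their cells contain at most $z$ points in total. Every other point is within $\rho$ of its pivot, which is within $a$ of its leader, which is within $b$ of $S$.

*A call with small $a+b$ succeeds.* Let $a$ and $b$ be the largest distances in $T$ that do not exceed $2r^*+2\rho$ and $r^*+3\rho$, respectively. Fix an optimal solution $S^*$, and let $Z$ consist of the pivots farther than $r^*+\rho$ from $S^*$. All points in their cells are farther than $r^*$ from $S^*$, so $m(Z)\le z$. Take the clustering that Lemma 4 provides for $Z$, and put $A=Q\setminus Z$. Then $\lambda(Q\setminus A)\le z$.

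Each $v\in A$ has a center $o_v\in S^*$ within distance $r^*+\rho$. By the choice of $a$, leaders are more than $2r^*+2\rho$ apart. The $o_v$ are therefore distinct and form a feasible tuple. By Lemma 1(b), we can replace each $o_v$ in turn by a point $f_v$ from the kernel of the cell containing $o_v$. Since $d(o_v,f_v)\le2\rho$, we get $d(v,f_v)\le r^*+3\rho$, and so $f_v\in N(v)$. This call succeeds, and $U\le\rho+a+b\le3r^*+6\rho$. ∎

We now construct the coreset. Algorithm 1 takes an integer $h\ge1$ and a real $L\ge1$. It merges cells whose pivots are within a threshold $s$, and it raises $s$ when the pivots become too spread out. Old cells wait in a queue until $s$ is much larger than their radius, so the errors of successive merges barely accumulate. The numerical constants are chosen to match the memory bounds of [21].

```
Algorithm 1: Build(h, L)
1  s ← 0; create a queue of 32 empty lists of cells
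2  for each input point x:
3      Insert({x})
4      R ← R_h(pivots of the newest list)
5      if R > L·s:
6          s ← 1.1·R/L; append a new empty list to the queue
7          remove the oldest list and Insert each of its cells
8  return all cells in the queue, with ρ = 1.05·s

Insert(C):
   if some cell C' of the newest list has its pivot within s of C's pivot:
       merge C into C', keeping the pivot of C'
   else:
       add C to the newest list
```

Cells are stored as in Definition 3. A merge adds the multiplicities, capping the sum at $z+1$, and combines the kernels by Lemma 1(a).

**Theorem 6.** *On any subset of $V$, Build$(h,L)$ makes one pass and returns a $\rho$-coreset with*
$$6\rho\le7\Delta_h/L.$$
*It holds $O(B)$ cells at all times, where $B=h$ if $L=1$ and $B=h(4L)^D$ otherwise. It spends $\mathrm{poly}(B,k)$ time per point.*

*Proof.* The *scale* of a list is the value of $s$ while that list is the newest. Each execution of line 6 raises $s$ to more than $1.1$ times its previous value. Consider a nonempty list of scale $\sigma$ that ceased to be the newest when line 6 was executed with $R=R'>L\sigma$. The list is removed 31 executions later, and at that moment
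$$s\ge1.1^{32}R'/L\ge21R'/L>21\sigma.\tag{2}$$

*Radius.* We claim that every cell in a list of scale $s$ lies within $1.05s$ of its pivot. An inserted cell is either a singleton or, by induction and (2), has radius at most $1.05\sigma\le0.05s$. A merge replaces its pivot by one at distance at most $s$, which proves the claim. Scales increase, so the output is a $\rho$-coreset. By (G), the final threshold is at most $1.1\Delta_h/L$. Hence $6\rho\le6.93\,\Delta_h/L$.

*Size.* We claim that, between iterations, the pivot set $Y$ of the newest list satisfies $R_h(Y)\le Ls$. This is clear initially and whenever the test in line 5 fails. If the test succeeds, $Y$ becomes a subset of the pivots of the removed list. Then either $Y$ is empty, or (G) and (2) give $R_h(Y)\le2R'\le Ls$.

So $Y$ is covered by at most $h$ balls of radius $Ls$ centered in $Y$, and it is $s$-separated by construction. Each ball contains at most $(4L)^D$ points of $Y$ by Proposition 2(a), and only its center if $L=1$. Thus $|Y|\le B$. Line 3 adds at most one cell, so no list ever has more than $B+1$ cells.

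Finally, an iteration performs one traversal and $O(B)$ insertions, which gives the time bound. ∎

**Corollary 7.** *For RMC, Build$(k+z,14/\epsilon)$ returns a coreset of $O(k(k+z)(56/\epsilon)^D)$ points, from which Theorem 5 extracts a $(3+\epsilon)$-approximate solution. For fixed $\epsilon$ and $D$, the total time is $O(n\,\mathrm{poly}(k,z))$.*

*Proof.* Theorem 6 and Proposition 2(b) give $6\rho\le\epsilon\Delta_{k+z}/2\le\epsilon r^*$. There are $O((k+z)(56/\epsilon)^D)$ cells, and each stores at most $k+1$ points. ∎

## 4 Coreset-based strategy for the RKC problem

For RKC, the only new issue is that $k$ is unknown. Following [21], we enlarge the coreset geometrically until its error is small compared with the bound $U$. Let $\gamma\ge2$ be an integer.

```
Algorithm 2
for h = 1, γ, γ², ... :
    compute a ρ-coreset of V by Build(h, 1)
    compute S and U by Theorem 5
    if 6(3+ε)·ρ ≤ ε·U: return S
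```

A cell now stores at most two points, so the coreset for a given $h$ has $O(h)$ points. Put $H=(k+z)(c/\epsilon)^D$, where $c=28(3+\epsilon)$.

**Theorem 8.** *Algorithm 2 returns a $(3+\epsilon)$-approximate solution. It stops no later than the first $h\ge\min\{H,n\}$. In particular, it performs at most $1+\lceil\log_\gamma\min\{H,n\}\rceil$ iterations, all with $h\le\gamma H$.*

*Proof.* When the test succeeds, Theorem 5 gives $U\le3r^*+\epsilon U/(3+\epsilon)$. Hence $r(S)\le U\le(3+\epsilon)r^*$.

If $h\ge H$, apply Theorem 6 and then Proposition 2(b) with $t=7(3+\epsilon)/\epsilon$. This gives
$$6(3+\epsilon)\rho\le7(3+\epsilon)\Delta_h\le\epsilon r^*\le\epsilon U,$$
so the test succeeds. The same chain holds if $h\ge n$, because then $\Delta_h=0$. ∎

Taking $\gamma=2$ gives the sequential result.

**Corollary 9.** *For fixed $\epsilon$ and $D$, a $(3+\epsilon)$-approximate solution to RKC can be computed in time $O(n\,\mathrm{poly}(k,z))$, without knowledge of $k$ or $D$.*

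**Remark.** As in [21], exhaustive search improves the ratio to $1+\epsilon$. In the proof of Theorem 5, apply Lemma 1(b) to all of $S^*$. This gives a feasible subset of $T$ within $r^*+3\rho$ of every pivot outside $Z$. Trying all feasible subsets of $T$ therefore yields $r(S)\le U\le r^*+4\rho$. The same parameters and stopping test then give $U\le(1+\epsilon)r^*$ for both problems.

## 5 Big Data implementations

### 5.1 MapReduce implementations

In each MapReduce round, the data are divided among reducers that work independently. The local memory is the space available to one reducer, and the aggregate memory is the total space.

**Theorem 10.** *The MapReduce bounds of the Main Theorem hold.*

*Proof.* In one round, split $V$ evenly into $\ell$ parts and run Build$(h,L)$ on each. The resulting cells together form a $\rho$-coreset of $V$, where $\rho$ is the largest value returned. The bound $6\rho\le7\Delta_h/L$ holds for every part, so it holds for the union. The approximation and stopping arguments of Corollary 7 and Theorem 8 therefore still apply.

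In a second round, one reducer collects the cells and applies Theorem 5. Each cell stores only its own points, so the aggregate memory is $O(n)$. The additive $O(z)$ space in Theorem 5 is within all the bounds below, since $z\le\sqrt{nz}$.

*RMC problem.* Take $\ell=\lceil\sqrt{n/(k(k+z))}\,\rceil$. Each part has $O(\sqrt{nk(k+z)})$ points. The union of the coresets has
$$O\bigl(\min\{n,\ \ell k(k+z)(56/\epsilon)^D\}\bigr)=O\bigl(\sqrt{nk(k+z)}\,(56/\epsilon)^D\bigr)$$
points.

*RKC problem.* Spend two rounds on each iteration of Algorithm 2, with $\ell=\lceil\sqrt{n/h}\,\rceil$. Each part has $O(\sqrt{nh})$ points, and the union has $O(\min\{n,\ell h\})=O(\sqrt{nh})$ points. By Theorem 8, the local memory is $O(\sqrt{n\gamma H})$. The choice $\gamma=2$ gives $O(\log H)=O(\log(k+z)+D\log(1/\epsilon))$ rounds, and $\gamma=\lceil n^\eta\rceil$ gives $O(1/\eta)$ rounds. ∎

### 5.2 Streaming implementations

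In the Streaming model, one processor reads $V$ in an arbitrary order, possibly several times. Build already works in this way.

**Theorem 11.** *The Streaming bounds of the Main Theorem hold.*

*Proof.* For RMC, the algorithm of Corollary 7 makes one pass and uses $O(k(k+z)(56/\epsilon)^D)$ memory, including the final extraction.

For RKC, each iteration of Algorithm 2 makes one pass and uses $O(h+z)=O(\gamma H)$ memory. Theorem 8 gives the two claimed bounds, with $\gamma=2$ and $\gamma=\lceil n^\eta\rceil$. For the latter, $n$ can be counted during the first pass. ∎

## 6 Concluding remarks

With singleton cells and $\rho=0$, Theorem 5 gives polynomial-time 3-approximations for RMC and RKC in arbitrary metrics, without linear programming. For RMC as defined here, this improves the combinatorial ratio 5 of [3]. That paper also allows arbitrary weights on the points to be covered, whereas the length of the sequence in Lemma 4 depends polynomially on the multiplicities.

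We have not optimized the polynomial in the running time, which [21] also leaves unspecified. In particular, we try all pairs $(a,b)$ and recompute a farthest-first traversal after every point. It would be interesting to know how short the sequence in Lemma 4 can be made.

## References

1. M. Aigner and T. A. Dowling. Matching theory for combinatorial geometries. *Trans. Amer. Math. Soc.* 158, 1971.
2. M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001. (Origin of the outlier formulation.)
3. G. Anegg, L. Vargas Koch, and R. Zenklusen. A simple combinatorial algorithm for robust matroid center. *SOSA*, 2023. arXiv:2211.03601.
4. M. de Berg, L. Biabani, and M. Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.
5. M. Ceccarello, A. Pietracaprina, and G. Pucci. Fast coreset-based diversity maximization under matroid constraints. *WSDM*, 2018.
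6. M. Ceccarello, A. Pietracaprina, and G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and Streaming, almost as accurately as sequentially. *PVLDB* 12, 2019. arXiv:1802.09205.
7. M. Ceccarello, A. Pietracaprina, G. Pucci, and F. Soldà. Scalable and space-efficient Robust Matroid Center algorithms. *J. Big Data* 10:49, 2023.
8. D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform $k$-center problem. *ICALP*, 2016.
9. D. Chakrabarty and M. Negahbani. Generalized center problems with outliers. *ACM Trans. Algorithms* 15(3), 2019. arXiv:1805.02217.
10. M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *STOC*, 1997.
11. D. Z. Chen, J. Li, H. Liang, and H. Wang. Matroid and knapsack center problems. *Algorithmica* 75(1), 2016.
12. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
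13. S. Guha. Tight results for clustering and summarizing data streams. *ICDT*, 2009.
14. D. G. Harris, T. Pensyl, A. Srinivasan, and K. Trinh. A lottery model for center-type problems with outliers. *ACM Trans. Algorithms* 15(3), 2019. arXiv:1710.00287.
15. S. Kale. Small space stream summary for matroid center. *APPROX/RANDOM*, 2019. arXiv:1810.06267.
16. R. M. McCutchen and S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. *APPROX/RANDOM*, 2008.
17. K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.
18. A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
19. J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.
20. H. Perfect. Independence spaces and combinatorial problems. *Proc. London Math. Soc.* (3) 19, 1969.
21. A. Pietracaprina, G. Pucci, and F. Soldà. Coreset-based strategies for robust center-type problems. arXiv:2002.07463, 2020.
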